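# An inertial forward–backward splitting method with vanishing resolvent parameters: the exponent 1/4 is sharp

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inertial forward–backward method of Khan, Cholamjiak and Kazmi for a combination of equilibrium problems, a combination of inclusion problems and an infinite family of nonexpansive mappings, assumed to have a common solution. Their theorem keeps the resolvent parameters $r_n$ away from zero. We prove weak convergence when $r_n^{-4}$ merely has bounded increments, provided that two weights stay away from zero, the other parameters vary slowly relative to $r_n$, and the inertial terms are summable or summably close to a small constant inertia. The exponent is optimal. For constant weights, $K$-mapping coefficients $\lambda_i=O(i^{-2})$ and $|r_{n+1}-r_n|=O(r_n/n)$, the method converges weakly to a solution for all data if and only if $\liminf n^{1/4}r_n>0$. In particular, the Brézis–Lions condition $\sum r_n^2=\infty$ does not suffice in infinite dimensions.

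**Keywords** Equilibrium problem · Inertial method · Inclusion problem · Vanishing resolvent parameter · Weak convergence

**Mathematics Subject Classification** 47H05 · 47H10 · 47J25 · 49J40

## 1 Introduction

In what follows, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $\rightharpoonup$ denotes weak convergence. A mapping $T$ is nonexpansive if $\|Tx-Ty\|\le\|x-y\|$ on its domain, and $\mathrm{Fix}(T)$ is its fixed point set. A mapping $A$ is $\eta$-inverse strongly monotone if $\langle Ax-Ay,x-y\rangle\ge\eta\|Ax-Ay\|^2$ for all $x,y$.

For $F:C\times C\to\mathbb R$, the equilibrium problem of Blum and Oettli (1994) asks for a point of
$$\mathrm{EP}(F)=\{x\in C: F(x,y)\ge0\ \ \forall y\in C\}.$$
For a maximal monotone operator $B$, the inclusion problem asks for a point of $(A+B)^{-1}(0)$. The combinations of such problems (Suwannaut and Kangtunyakarn 2013; Khuangsatung and Kangtunyakarn 2014) correspond to
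$$F=\sum_{i=1}^Na_iF_i,\qquad A=\sum_{i=1}^Nb_iA_i,\qquad a_i,b_i>0,\quad \sum a_i=\sum b_i=1. \tag{1.1}$$

The forward–backward method (Lions and Mercier 1979) iterates $J=(I+sB)^{-1}(I-sA)$. Inertial extrapolation goes back to Polyak (1964) and, for monotone operators, to Alvarez and Attouch (2001). Khan et al. (2018) combined these tools in the scheme
$$\begin{cases}y_n=x_n+\theta_n(x_n-x_{n-1}),\\ u_n\in C,\quad F(u_n,y)+\frac1{r_n}\langle y-u_n,u_n-y_n\rangle\ge0\quad\forall y\in C,\\ x_{n+1}=\alpha_nx_n+\beta_nK_nu_n+\gamma_nJu_n,\end{cases}\tag{1.2}$$
where $K_n$ is built from nonexpansive mappings $T_1,\dots,T_n$ (Definition 2.1). Their Theorem 3.1 asserts weak convergence if $\sum\theta_n\|x_n-x_{n-1}\|<\infty$, $\sum\alpha_n<\infty$, the sequences $r_n,\alpha_n,\beta_n,\gamma_n$ have bounded variation, and
$$\liminf_{n\to\infty} r_n>0.\tag{1.3}$$
Their experiments, however, use $r_n=1/(6n)$.

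Condition (1.3) is customary when a resolvent is coupled with a fixed point step; see Tada and Takahashi (2007). The general inertial theorems of Maulén et al. (2024) and Cortild and Peypouquet (2025) dispense with summable inertia. They require asymptotic demiclosedness of the iteration maps, which in general fails when $r_n\to0$. For a resolvent iterated alone, Brézis and Lions (1978) showed that $\sum r_n^2=\infty$ suffices. For two resolvents with vanishing parameters, Passty (1979) proved convergence of averages. The recent preprint arXiv:2612.09454 gives sharp thresholds for vanishing resolvent parameters in viscosity iterations, but (1.2) has no viscosity term. To our knowledge, the admissible decay of $r_n$ in (1.2) has not been determined.

We replace (1.3) by
$$\sup_n|r_{n+1}^{-4}-r_n^{-4}|<\infty,$$
together with conditions on the weights and on $K_n$ that hold automatically under (1.3). We then show that the exponent cannot be improved. For $r_n=n^{-a}$, with the other parameters as in Theorem 3.2, weak convergence to a solution is guaranteed exactly when $a\le1/4$. The corresponding range for a single resolvent is $a\le1/2$.

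Two corrections to the statement of Khan et al. (2018) are needed. First, it permits $\gamma_n\equiv0$, in which case the inclusion problem never enters the iteration. We assume positive lower bounds on $\beta_n$ and $\gamma_n$, as their proof implicitly does. Second, the limit belongs to
$$\Gamma=\mathrm{EP}(F)\cap(A+B)^{-1}(0)\cap\bigcap_{i\ge1}\mathrm{Fix}(T_i),$$
but need not belong to the set
$$\Omega=\bigcap_{i=1}^N\mathrm{EP}(F_i)\cap\bigcap_{i=1}^N(A_i+B)^{-1}(0)\cap\bigcap_{i\ge1}\mathrm{Fix}(T_i)$$
named there (Example 5.1). The two sets agree for $N=1$. Theorem 4.1 gives a variant of (1.2) that reaches $\Omega$ whenever $\Omega\ne\emptyset$.

## 2 Preliminaries

The parameters always satisfy $s>0$, $r_n>0$, $\theta_n,\alpha_n,\beta_n,\gamma_n\in[0,1]$, $\alpha_n+\beta_n+\gamma_n=1$, $\lambda_i\in(0,1)$ and $\sum\lambda_i<\infty$.

**Assumption 2.1** The mappings $T_i:C\to C$ are nonexpansive, the mappings $A_i:H\to H$ are $\eta$-inverse strongly monotone with $2\eta>s$, $B$ is maximal monotone, and $\Gamma\ne\emptyset$. For all $x,y,z\in C$, each $F_i$ satisfies:

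- (A1) $F_i(x,x)=0$;
- (A2) $F_i(x,y)+F_i(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F_i(tz+(1-t)x,y)\le F_i(x,y)$;
- (A4) $F_i(x,\cdot)$ is convex and lower semicontinuous.

The combinations $F$ and $A$ in (1.1) inherit these properties.

**Definition 2.1** (Kangtunyakarn 2011) Put $K_0=I$ and $K_n=((1-\lambda_n)I+\lambda_nT_n)K_{n-1}$ on $C$.

**Lemma 2.1** (Combettes and Hirstoaga 2005) *Let $F$ satisfy (A1)–(A4). For $r>0$ and $x\in H$, there is a unique $u=R_rx\in C$ such that $F(u,y)+r^{-1}\langle y-u,u-x\rangle\ge0$ for all $y\in C$. The mapping $R_r$ is firmly nonexpansive, and $\mathrm{Fix}(R_r)=\mathrm{EP}(F)$.*

Uniqueness gives $R_rx=R_{r'}\big(\frac{r'}rx+(1-\frac{r'}r)R_rx\big)$. Hence
$$\|R_{r'}x-R_rx\|\le|1-r'/r|\,\|x-R_rx\|.\tag{2.1}$$

For $\mu>0$, write $S\in\mathcal A(\mu)$ if, on the domain of $S$,
$$\|Sx-Sy\|^2+\mu^{-1}\|(I-S)x-(I-S)y\|^2\le\|x-y\|^2.$$
These are the averaged mappings, and $\mathcal A(1)$ consists of the firmly nonexpansive ones.

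**Lemma 2.2** (see Bauschke and Combettes 2011; Combettes and Yamada 2015)

1. *The class $\mathcal A(\mu)$ is convex and increases with $\mu$. A composition of members of $\mathcal A(\mu_1)$ and $\mathcal A(\mu_2)$ lies in $\mathcal A(\mu_1+\mu_2)$.*
2. *If $T$ is nonexpansive and $0<\lambda<1$, then $(1-\lambda)I+\lambda T\in\mathcal A(\lambda/(1-\lambda))$.*
3. *Under Assumption 2.1, $J\in\mathcal A(2\eta/(2\eta-s))$ and $\mathrm{Fix}(J)=(A+B)^{-1}(0)$.*

**Lemma 2.3** (Browder; Opial; see Bauschke and Combettes 2011)

1. *If $T$ is nonexpansive on a closed convex set, $v_n\rightharpoonup v$ and $v_n-Tv_n\to0$, then $Tv=v$.*
2. *If $\lim\|x_n-p\|$ exists for every $p$ in a nonempty set $D$ containing all weak cluster points of $\{x_n\}$, then $\{x_n\}$ converges weakly to a point of $D$.*

The next lemma reads the usual inertial energy (Alvarez and Attouch 2001; Maulén et al. 2024) as a norm.

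**Lemma 2.4** *Let $\theta\in[0,1)$ and $\varepsilon:=(1-\theta)^2/\mu-\theta(1+\theta)>0$. Then*
$$\|(x,x')\|_*^2=\|x\|^2-\theta\|x'\|^2+\frac{1-\theta}\mu\|x-x'\|^2$$
*defines an equivalent Hilbert norm on $H\times H$. Let $\Phi:H\to H$ belong to $\mathcal A(\mu)$, and put $\Psi(x,x')=(\Phi(x+\theta(x-x')),x)$. If $X-Y=(a,b)$, then*
$$\|\Psi X-\Psi Y\|_*^2\le\|X-Y\|_*^2-\varepsilon\|a-b\|^2.\tag{2.2}$$

*Proof* The first claim follows from
$$(1-\theta)\|(x,x')\|_*^2=\|x-\theta x'\|^2+(\varepsilon+\theta^2)\|x-x'\|^2.$$
Write $\Psi X-\Psi Y=(a^+,a)$ and $y=a+\theta(a-b)$. Then $\|a^+\|^2+\mu^{-1}\|a^+-y\|^2\le\|y\|^2$. We obtain (2.2) by substituting
$$\|y\|^2=(1+\theta)\|a\|^2-\theta\|b\|^2+\theta(1+\theta)\|a-b\|^2\tag{2.3}$$
and $\|a^+-y\|^2\ge(1-\theta)\|a^+-a\|^2-\theta(1-\theta)\|a-b\|^2$. □

We also use a standard stability principle; compare Lemaire (1996).

**Lemma 2.5** *Let $\Psi_n$ be nonexpansive self-mappings of a Hilbert space, and let $D$ be closed. Suppose that every orbit $Y_{n+1}=\Psi_nY_n$, started at any time and any point, converges weakly to a point of $D$. Then so does every sequence with $\sum\|X_{n+1}-\Psi_nX_n\|<\infty$.*

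*Proof* Put $\delta_k=\sum_{n\ge k}\|X_{n+1}-\Psi_nX_n\|$. The orbit started from $X_k$ at time $k$ stays within $\delta_k$ of $X_n$. Its weak limit $q_k\in D$ therefore satisfies $\|q_k-q_l\|\le\delta_k+\delta_l$, so $q_k\to q\in D$. For every unit vector $h$, we have $\limsup_n|\langle X_n-q,h\rangle|\le\delta_k+\|q_k-q\|$. Let $k\to\infty$. □

## 3 Main result

Put
$$\mu=1+\max\Big\{\sum_{i\ge1}\frac{\lambda_i}{1-\lambda_i},\ \frac{2\eta}{2\eta-s}\Big\}.$$

**Theorem 3.1** *Let Assumption 2.1 hold, and let $\{x_n\}$ be generated by (1.2) from $x_0,x_1\in H$. Suppose that:*

(i) *for some $\theta\in[0,1)$ with $\mu\theta(1+\theta)<(1-\theta)^2$,*
$$\sum_n(|\theta_n-\theta|+\theta\alpha_n)\|x_n-x_{n-1}\|<\infty;$$

(ii) *$\liminf\beta_n>0$ and $\liminf\gamma_n>0$;*

(iii) *as $n\to\infty$,*
$$|r_{n+1}^{-4}-r_n^{-4}|=O(1),\qquad|\beta_{n+1}-\beta_n|+|\gamma_{n+1}-\gamma_n|=O(r_n^4),\qquad\sum_{i>n}\lambda_i=o(r_n^2).$$

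*Then $\{x_n\}$ converges weakly to a point of $\Gamma$.*

*Proof* There are five steps. The letter $c$ denotes constants independent of $n$.

**Step 1. Reduction to constant inertia.** Define
$$\Phi_n=\alpha_nI+\beta_nK_nR_{r_n}+\gamma_nJR_{r_n}.$$
By Lemma 2.2, $\Phi_n\in\mathcal A(\mu)$, and $\Phi_n$ fixes every point of $\Gamma$. Let $\Psi_n$ be the associated mapping from Lemma 2.4, and put $X_n=(x_n,x_{n-1})$. Since
$$\|x_{n+1}-\Phi_n(x_n+\theta(x_n-x_{n-1}))\|\le(|\theta_n-\theta|+\theta\alpha_n)\|x_n-x_{n-1}\|,$$
condition (i) gives $\sum\|X_{n+1}-\Psi_nX_n\|_*<\infty$. By Lemma 2.5 with the closed set $D=\{(p,p):p\in\Gamma\}$, it suffices to treat exact orbits. We may thus assume that, from some index on,
$$y_n=x_n+\theta(x_n-x_{n-1}),\qquad u_n=R_{r_n}y_n,\qquad x_{n+1}=\Phi_ny_n.$$

**Step 2. Energy estimates.** Define
$$d_n=\|X_{n+1}-X_n\|_*,\qquad e_n=\|y_n-u_n\|+\sum_{i=1}^n\|K_iu_n-K_{i-1}u_n\|+\|Ju_n-u_n\|.$$
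Fix $p\in\Gamma$. By (2.2), $\|X_n-(p,p)\|_*$ is nonincreasing and $\sum\|x_n-x_{n-1}\|^2<\infty$. Hence $\{x_n\},\{y_n\},\{u_n\}$ are bounded and $\sum d_n^2<\infty$. Moreover,
$$\|X_n-(p,p)\|_*^2=(1-\theta)\|x_n-p\|^2+o(1),$$
so $\lim\|x_n-p\|$ exists.

Applying Lemma 2.2 to each factor of $K_n$, and then the Cauchy–Schwarz inequality, we get
$$\|K_nu_n-p\|^2\le\|u_n-p\|^2-\frac1\mu\Big(\sum_{i=1}^n\|K_iu_n-K_{i-1}u_n\|\Big)^2.$$
We also have
$$\|Ju_n-p\|^2\le\|u_n-p\|^2-\mu^{-1}\|Ju_n-u_n\|^2,\qquad \|u_n-p\|^2\le\|y_n-p\|^2-\|y_n-u_n\|^2.$$
Convexity of $\|\cdot\|^2$ and (ii) now give, for large $n$,
$$e_n^2\le c\big(\|y_n-p\|^2-\|x_{n+1}-p\|^2\big).$$
By (2.3), the bracket is a telescoping expression plus $\theta(1+\theta)\|x_n-x_{n-1}\|^2$. By boundedness, it is also at most $c\|y_n-x_{n+1}\|\le cd_n$. Therefore
$$\sum_n(d_n^2+e_n^2)<\infty,\qquad e_n^2\le cd_n\quad\text{for large }n.\tag{3.1}$$

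**Step 3. The sequence $d_n$ is almost nonincreasing.** Since $\Psi_{j+1}$ is nonexpansive,
$$d_{j+1}\le d_j+c\|\Phi_{j+1}y_j-\Phi_jy_j\|.$$
Write $\Phi_j=I+\beta_j(K_jR_{r_j}-I)+\gamma_j(JR_{r_j}-I)$. Both $\|K_ju_j-y_j\|$ and $\|Ju_j-y_j\|$ are at most $e_j$, while $\|K_{j+1}u_j-K_ju_j\|\le2\lambda_{j+1}\|u_j-p\|$. Together with (2.1), this yields
$$d_{j+1}\le d_j+c\Big(\Big|1-\frac{r_{j+1}}{r_j}\Big|+|\beta_{j+1}-\beta_j|+|\gamma_{j+1}-\gamma_j|\Big)e_j+c\lambda_{j+1}.\tag{3.2}$$

**Step 4. We show that $e_n/r_n\to0$.** By (3.1), it suffices to prove $d_n=o(r_n^2)$. Put $D_n=r_n^{-4}$, and choose $L\ge D_1$ with $|D_{n+1}-D_n|\le L$ for all $n$. Then $D_n\le Ln$.

Along indices with $D_n<2L$, we have $d_n/r_n^2\le\sqrt{2L}\,d_n\to0$. For the other indices, put $\ell=\lfloor D_n/(2L)\rfloor$, so that
$$\frac{r_n^{-4}}{4L}\le\ell\le\frac{r_n^{-4}}{2L}\le\frac n2.$$
For $n-\ell\le j\le n$ we have $D_j\ge D_n/2$, that is, $r_j^4\le2r_n^4$. For $n-\ell\le j<n$, it follows that
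$$\Big|1-\frac{r_{j+1}}{r_j}\Big|\le\Big|1-\frac{D_j}{D_{j+1}}\Big|\le2Lr_n^4.$$
Sum (3.2) from the index in $[n-\ell,n)$ at which $d_j$ is smallest. By (iii) and the Cauchy–Schwarz inequality,
$$\begin{aligned}d_n&\le\min_{n-\ell\le j<n}d_j+cr_n^4\sum_{j=n-\ell}^{n-1}e_j+c\sum_{i>n-\ell}\lambda_i\\&\le\big(\ell^{-1/2}+cr_n^4\ell^{1/2}\big)\Big(\sum_{j\ge n/2}(d_j^2+e_j^2)\Big)^{1/2}+o(r_{n-\ell}^2)=o(r_n^2).\end{aligned}$$

**Step 5. Identification of the limit.** Let $x_n\rightharpoonup q$ along a subsequence. Since $y_n-x_n\to0$ and $e_n\to0$, along this subsequence $u_n\rightharpoonup q\in C$ and $K_{i-1}u_n\rightharpoonup q$ for each fixed $i$. Also $Ju_n-u_n\to0$ and $(T_i-I)K_{i-1}u_n\to0$. Lemma 2.3 gives $Jq=q$ and $T_iq=q$ for all $i$.

By (A2) and Step 4, for every $y\in C$,
$$F(y,u_n)\le r_n^{-1}\langle y-u_n,u_n-y_n\rangle\to0.$$
Thus $F(y,q)\le0$ by (A4). Put $q_t=ty+(1-t)q$ for $0<t\le1$. Then
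$$0=F(q_t,q_t)\le tF(q_t,y)+(1-t)F(q_t,q)\le tF(q_t,y),$$
and (A3) gives $F(q,y)\ge0$. Hence $q\in\Gamma$, and Lemma 2.3 completes the proof. □

**Corollary 3.1** *Under Assumption 2.1 and (ii), the sequence (1.2) converges weakly to a point of $\Gamma$ if $\liminf r_n>0$ and $\sum\theta_n\|x_n-x_{n-1}\|<\infty$.*

*Proof* Take $\theta=0$. Condition (iii) holds because $\inf r_n>0$. □

This is the corrected theorem of Khan et al. (2018), with neither $\sum\alpha_n<\infty$ nor bounded variation assumed.

**Remark 3.1** Suppose that $\theta$ satisfies the inequality in (i) and that $\varpi_n=|\theta_n-\theta|+\theta\alpha_n$ is summable. Step 1 gives $\|X_{n+1}-(p,p)\|_*\le(1+c\varpi_n)\|X_n-(p,p)\|_*$. Hence $\{x_n\}$ is bounded and (i) holds automatically. For example, Theorem 3.1 applies, with $\mu=3$, to
$$r_n=n^{-1/4},\quad\theta_n=\tfrac16,\quad\beta_n=\gamma_n=\tfrac12,\quad\lambda_i=2^{-i},\quad s=\eta.$$

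**Theorem 3.2** *Let the weights be constant, with $\beta_n\equiv\beta>0$ and $\gamma_n\equiv\gamma>0$. Let $\lambda_i=O(i^{-2})$ and $|r_{n+1}-r_n|=O(r_n/n)$. The following are equivalent:*

(a) *$\liminf n^{1/4}r_n>0$.*

(b) *In every Hilbert space and for all data satisfying Assumption 2.1, every sequence (1.2) satisfying (i) converges weakly to a point of $\Gamma$.*

*Proof* Under (a), we have $|r_{n+1}^{-4}-r_n^{-4}|=O(r_n^{-4}/n)=O(1)$ and $\sum_{i>n}\lambda_i=O(1/n)=o(r_n^2)$. So Theorem 3.1 gives (b). If (a) fails, Theorem 5.1 below contradicts (b). □

**Remark 3.2** If $\dim H<\infty$, condition (iii) can be replaced by $\sum r_n^2=\infty$. Indeed, (3.1) then gives $e_n/r_n\to0$ along a subsequence. Step 5 yields a cluster point $q\in\Gamma$, and Step 2 forces $\|x_n-q\|\to0$. The exponent $1/4$ is therefore specific to infinite dimensions.

## 4 Applications

We first obtain common solutions of the individual problems. Let $R_r^i$ be the resolvent of $F_i$, and put $J_i=(I+sB)^{-1}(I-sA_i)$.

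**Theorem 4.1** *Let Assumption 2.1 hold and let $\Omega\neq\emptyset$. In (1.2), take $u_n=\sum_ia_iR^i_{r_n}y_n$ and replace $J$ by $\sum_ib_iJ_i$. Under (i)–(iii), $\{x_n\}$ converges weakly to a point of $\Omega$.*

*Proof* The new mappings $\Phi_n$ still belong to $\mathcal A(\mu)$ and fix $\Omega$. In the definition of $e_n$, replace the first and last terms by $\sum_ia_i\|y_n-R_{r_n}^iy_n\|$ and $\sum_ib_i\|J_iu_n-u_n\|$. For $p\in\Omega$, convexity of the square gives (3.1) as before. Applying (2.1) to each $R_r^i$ gives (3.2). Hence $e_n\to0$ and $e_n/r_n\to0$, and Step 5 applies to each $F_i$ and each $J_i$ separately. □

The same threshold governs alternating resolvents.

**Theorem 4.2** *Let $|r_{n+1}-r_n|=O(r_n/n)$. The iteration*
$$x_{n+1}=(I+B)^{-1}(I+r_nM)^{-1}x_n$$
*converges weakly to a common zero, for every Hilbert space, all maximal monotone $M,B$ with a common zero and every $x_1$, if and only if $\liminf n^{1/4}r_n>0$.*

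*Proof* For sufficiency, take $C=H$, $A=0$, $s=\eta=1$, $\theta_n=0$, $\beta_n=\gamma_n=1/2$ and $\lambda_i=2^{-i}$. Let $T_1=2J-I$ and $T_i=I$ for $i\ge2$, so that $K_n=J$. The mappings $R_r=(I+rM)^{-1}$ are firmly nonexpansive, fix $M^{-1}(0)$ and satisfy (2.1). Thus Steps 1–4 apply, with $M^{-1}(0)$ in place of $\mathrm{EP}(F)$. In Step 5, $(y_n-u_n)/r_n\in Mu_n$ tends to zero, so maximal monotonicity gives $0\in Mq$.

Necessity is Theorem 5.1 with $\gamma=s=1$. □

## 5 Examples and sharpness

**Example 5.1** Let $C$ be the closed unit disc in $\mathbb R^2=\mathbb C$. Take $F_1(x,y)=\langle \mathrm ix,y-x\rangle=-F_2(x,y)$, $a_1=a_2=1/2$, $T_i=I$ and $A_i=B=0$. Then $F=0$, $\Gamma=C$ and $\Omega=\{0\}$. If $x_0=x_1\in C\setminus\{0\}$, the sequence (1.2) is constant, and its limit lies outside $\Omega$.

We now prove the necessity statements. Assume that, for some $L\ge0$,
$$r_{n+1}\le(1+L/n)r_n\quad(n\ge1),\qquad\liminf n^{1/4}r_n=0.\tag{5.1}$$
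The first condition holds if $\{r_n\}$ is nonincreasing, and also if $|r_{n+1}-r_n|=O(r_n/n)$.

**Lemma 5.1** *Assume (5.1) and $\sum r_n^2=\infty$. For every $\delta\in(0,1)$, there are positive integers $m,\ell$ such that*
$$\frac1\delta\le m\le\delta\ell^2,\qquad\ell r_m^2\le\delta,\qquad\ell r_m\ge\frac1\delta,\qquad\sum_{n=m}^{m+2\ell-1}|r_{n+1}-r_n|\le\delta r_m.\tag{5.2}$$

*Proof* Choose $\varepsilon\in(0,1)$ so that $V=(4L+2)\varepsilon$ satisfies $Ve^V\le\delta$. For an integer $\nu_0\ge1/\varepsilon$, put $\nu_{i+1}=\nu_i+\lceil\varepsilon\nu_i\rceil$ and $\pi_i=\nu_ir_{\nu_i}$. Then $\nu_{i+1}\le(1+2\varepsilon)\nu_i$.

On $[\nu_i,\nu_{i+1}]$, the positive increments of $\log r_n$ sum to at most $2L\varepsilon$, and so $nr_n\le3e^{2L}\pi_i$ there. Since $\sum r_n^2=\infty$, the sequence $\{\pi_i\}$ is unbounded.

Let $i\ge0$ be the first index with $\pi_{i+1}>\max\{\pi_0,\sqrt{\nu_0}\}$, and set $m=\nu_i$. As $\pi_{i+1}>\pi_i$, we have $\log(r_{\nu_{i+1}}/r_m)\ge-2\varepsilon$. The total variation of $\log r_n$ on $[m,\nu_{i+1}]$ is therefore at most $V$, and that of $r_n$ is at most $Ve^Vr_m\le\delta r_m$. Furthermore,
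$$m^{1/4}r_m\le\max\{\nu_0^{1/4}r_{\nu_0},\nu_0^{-1/4}\},\qquad mr_m\ge\frac{\sqrt{\nu_0}}{3e^{2L}}.$$

Let $\nu_0\to\infty$ with $\nu_0^{1/4}r_{\nu_0}\to0$. Then $m^{1/4}r_m\to0$ and $mr_m\to\infty$. Hence $P=\max\{\sqrt m,r_m^{-1}\}$ and $Q=\min\{m,r_m^{-2}\}$ satisfy $P/Q\to0$. For $\ell=\lceil\sqrt{PQ}\rceil$, we get $\ell/P\to\infty$ and $\ell/Q\to0$. Eventually $2\ell\le\varepsilon m$ and (5.2) holds. □

**Theorem 5.1** *Assume (5.1). Let $\theta_n\equiv0$, and let the weights be constants $\alpha,\beta\ge0$ and $\gamma>0$. There are data satisfying Assumption 2.1, and a starting point, for which (1.2) does not converge weakly to a point of $\Gamma$. If $\sum r_n^2=\infty$, the sequence has no weak limit at all.*

*In these data, $C=H$, $T_i=I$, $A_i=0$ and $F_i(x,y)=\langle Sx,y-x\rangle$, where $S$ is bounded, linear and skew-adjoint.*

We prescribe an approximate orbit and then construct operators that produce it. This approach follows the examples of weak but not strong convergence by Genel and Lindenstrauss (1975) and Hundal (2004). Here the orbit must also return infinitely often to a fixed vector $w$. Travelling for $m$ iterations at speed $\sigma$ causes an error of order $m\sigma^2$, and passing through $w$ causes an error of order $r_m^2/\sigma$. Both can be small when $m^{1/4}r_m$ is small.

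*Proof* If $\sum r_n^2<\infty$, take $H=\mathbb R^2=\mathbb C$, $Sx=\mathrm ix$ and $B=0$. Then $\Gamma=\{0\}$ and $x_{n+1}=\frac{1+\mathrm i\alpha r_n}{1+\mathrm ir_n}x_n$. For $x_1\ne0$, we have $|x_n|^2\ge|x_1|^2\prod_j(1+r_j^2)^{-1}>0$.

From now on, let $\sum r_n^2=\infty$, and put $\tau=\beta+\gamma$.

**Step 1. Time scales.** Fix $\delta\in(0,1/2]$, and set $\delta_1=\delta$ and $n_0=1$. Given $\delta_j$, choose $m_j,\ell_j$ by Lemma 5.1 and define
$$n_j=m_j+2\ell_j,\quad\rho_j=r_{m_j},\quad\sigma_j=\frac1{\ell_j},\quad\varepsilon_j=\frac{\sigma_j}{\rho_j},\quad\kappa_j=\delta_j\sigma_j,\quad\delta_{j+1}=\frac{\kappa_j\varepsilon_j}{n_j}.$$
From (5.2),
$$\sigma_j,\varepsilon_j\le\delta_j,\qquad\rho_j\le\delta_j^2,\qquad\rho_j^2\le\kappa_j,\qquad n_j\sigma_j^2\le3\delta_j.\tag{5.3}$$
In particular $\delta_{j+1}\le\delta_j/2$, so $\sum_j\delta_j\le2\delta$ and $\sum_{i>j}\varepsilon_i\le2\delta_j\varepsilon_j$. Also $m_{j+1},\ell_{j+1}\ge1/\delta_{j+1}\ge n_j$, so $\sigma_j$ and $\kappa_j$ decrease. For $m_j\le n\le n_j$,
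$$|r_n\varepsilon_j-\sigma_j|\le\kappa_j,\qquad r_n\sum_{i>j}\varepsilon_i\le4\kappa_j,\qquad r_n\le2\rho_j\le\delta_j,\qquad\delta_j\le\kappa_i\ \ (i<j).\tag{5.4}$$

Call the indices $n_{j-1}\le n<n_j$ *round $j$*. Put $t_1=0$, and $t_{n+1}=t_n+\sigma_j$ in round $j$. With $\zeta_j=t_{m_j}+1$, we have
$$t_{m_j+\ell_j}=\zeta_j,\qquad t_{n_j}=\zeta_j+1,\qquad\zeta_{j+1}\ge\zeta_j+2.$$

**Step 2. The curve.** Let $H=L^2(\mathbb R)\oplus\mathbb Rw$, with $\|w\|=1$. Fix a smooth even function $\varphi\ge0$ of unit $L^2$ norm, supported in $[-1/2,1/2]$ and nonincreasing on $[0,\infty)$. Put $v(t)=\varphi(\cdot-t)$, and define $k$ by $k(t-t')=\langle v(t),v(t')\rangle$.

The function $k$ is smooth and even, satisfies $0\le k\le k(0)=1$, and vanishes outside $(-1,1)$. It is nonincreasing on $[0,\infty)$, because $\varphi$ is a mixture of indicators of centred intervals and their overlaps do not increase with the shift.

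Put $k_j(t)=k(t-\zeta_j)$ and $\xi_j=v'(\zeta_j)$. The vectors $v(\zeta_j)$ are orthonormal and orthogonal to every $\xi_i$. Define
$$z(t)=v(t)+\sum_jk_j(t)\big(w-v(\zeta_j)\big),\qquad g(t)=v'(t)-\sum_j\big(k_j'(t)v(\zeta_j)+k_j(t)\xi_j\big).$$
On $[t_{n_{j-1}},t_{n_j}]$, only the $j$th terms of these sums can be nonzero. The vector $g(t)$ is orthogonal to $w$ and to every $v(\zeta_j)$. Therefore
$$W(t,t'):=\langle g(t),z(t')\rangle=k'(t-t')-\sum_j\big(k_j'(t)k_j(t')-k_j(t)k_j'(t')\big).\tag{5.5}$$
Thus $W$ is antisymmetric. If $n<n'$ belong to different rounds, the sum vanishes at $(t_n,t_{n'})$, and so $W(t_n,t_{n'})\ge0$.

**Step 3. The operators.** Define bounded skew-adjoint operators by
$$M_jx=\langle x,\xi_j\rangle w-\langle x,w\rangle\xi_j,\qquad M=\sum_j\varepsilon_jM_j,\qquad S=M/\tau.$$
Write $z_n=z(t_n)$. In round $j$, we have $\langle z_n,w\rangle=k_j(t_n)$, $\langle z_n,\xi_j\rangle=-k_j'(t_n)$ and $\langle z_n,\xi_i\rangle=0$ for $i\ne j$. Consequently,
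$$g(t_n)=z'(t_n)+M_jz_n,\qquad M_iz_n=-k_j(t_n)\xi_i\quad(i\ne j).\tag{5.6}$$
For $n$ in round $j$, with $\operatorname{sgn}0=0$, put
$$h_n=r_nk_j(t_n)\sum_{i<j}\varepsilon_i\xi_i+\kappa_j\operatorname{sgn}\langle z_n,\xi_j\rangle\,\xi_j,\qquad f_n=-\sigma_jg(t_n)+h_n.$$

We claim that $\{(z_n,f_n):n\ge1\}\cup\{(0,0)\}$ is monotone. Consider the continuous convex function $\psi(x)=\sum_i\kappa_i|\langle x,\xi_i\rangle|$. In round $j$, $h_n=0$ for $n\le m_j$. For $n>m_j$, (5.4) shows that the coefficient of $\xi_i$ in $h_n$ has modulus at most $\kappa_i$. In both cases $\langle h_n,z_n\rangle=\psi(z_n)$. Hence $h_n\in\partial\psi(z_n)$, and also $0\in\partial\psi(0)$.

For the other part of $f_n$, let $n,n'$ lie in rounds $j\le j'$. By (5.5),
$$\langle-\sigma_jg(t_n)+\sigma_{j'}g(t_{n'}),z_n-z_{n'}\rangle=(\sigma_j-\sigma_{j'})W(t_n,t_{n'})\ge0,$$
and $\langle g(t_n),z_n\rangle=0$. This proves the claim.

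Let $G$ be a maximal monotone extension of this set, and take $B=G/(s\gamma)$. Assumption 2.1 holds, with $0\in\Gamma$. The scheme is $x_{n+1}=\Phi_nx_n$, where
$$\Phi_n=\alpha I+\beta R_{r_n}+\gamma JR_{r_n},\qquad R_r=(I+rM/\tau)^{-1},\qquad J=(I+G/\gamma)^{-1}.$$

**Step 4. An approximate orbit.** Put
$$\tilde u_n=z_n+f_n/\gamma,\qquad\tilde x_n=\tilde u_n+r_nM\tilde u_n/\tau,\qquad P_n=r_nMz_n,\qquad Q_n=r_nMf_n.$$
Then $R_{r_n}\tilde x_n=\tilde u_n$ and $J\tilde u_n=z_n$, so $\Phi_n\tilde x_n=\tilde x_n-P_n-Q_n/\gamma-f_n$. With
$$p_n=\tilde x_n-z_n=\frac{f_n}\gamma+\frac{P_n}\tau+\frac{Q_n}{\gamma\tau},\qquad E_n=z_{n+1}-z_n+P_n+f_n,$$
we obtain
$$\tilde x_{n+1}-\Phi_n\tilde x_n=E_n+Q_n/\gamma+(p_{n+1}-p_n).\tag{5.7}$$
In round $j$, (5.6) gives
$$\begin{aligned}E_n={}&\big[z_{n+1}-z_n-\sigma_jz'(t_n)\big]+(r_n\varepsilon_j-\sigma_j)M_jz_n\\&-r_nk_j(t_n)\sum_{i>j}\varepsilon_i\xi_i+\kappa_j\operatorname{sgn}\langle z_n,\xi_j\rangle\,\xi_j.\end{aligned}$$

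Below, $c$ denotes constants depending only on $\varphi$ and $\gamma$. Such a constant bounds $\|M\|$, each $\|M_j\|$, and the curves $z,z',z'',g,g'$.

For $n_{j-1}\le n\le m_j$, the point $t_n$ is at distance at least $1$ from every $\zeta_i$. So $z_n=v(t_n)$ and $f_n=-\sigma_jv'(t_n)$ are orthogonal to $w$ and to all $\xi_i$. Hence
$$h_n=P_n=Q_n=0,\qquad\|E_n\|\le c\sigma_j^2.$$

For $m_j\le n<n_j$, we have $\|f_n\|\le c\rho_j$, since $\sigma_j\le\rho_j$. Then (5.3) and (5.4) give
$$\|E_n\|+\|Q_n\|\le c\kappa_j,\qquad\|h_{n+1}-h_n\|+\|P_{n+1}-P_n\|\le c\big(|r_{n+1}-r_n|+\kappa_j\big).$$
The second bound includes $n=n_j-1$, because the formulas of rounds $j$ and $j+1$ both give $h_{n_j}=0$.

Finally, the term $\sigma_jg(t_n)$ of $f_n$ changes by at most $c\sigma_j^2$ per iteration within round $j$, and by at most $c\sigma_j$ on entering the next round. Summing (5.7) over round $j$, and using $Q_{n_j}=0$, (5.2) and (5.3), we find
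$$\sum_{n=n_{j-1}}^{n_j-1}\|\tilde x_{n+1}-\Phi_n\tilde x_n\|\le c\big(n_j\sigma_j^2+\sigma_j+\ell_j\kappa_j+\delta_j\rho_j\big)\le c\delta_j.$$
The same estimates give $\|p_n\|\le c\delta$ for all $n$.

**Step 5. Divergence.** Start the scheme at $x_0=x_1=\tilde x_1$. Since each $\Phi_n$ is nonexpansive,
$$\|x_n-z_n\|\le\|p_n\|+c\sum_j\delta_j\le c\delta\qquad(n\ge1).$$
Choose $\delta$ so that $c\delta\le1/4$. We have $\langle z_{m_j},w\rangle=0$ and $\langle z_{m_j+\ell_j},w\rangle=1$. Therefore
$$\langle x_{m_j},w\rangle\le\tfrac14,\qquad\langle x_{m_j+\ell_j},w\rangle\ge\tfrac34\qquad(j\ge1),$$
and $\{x_n\}$ has no weak limit. □

## 6 Conclusion

Under the conditions of Theorem 3.1, the resolvent parameters in (1.2) may decay as fast as $n^{-1/4}$, even with a small constant inertia. For the regular parameter sequences of Theorem 3.2 this order is exact, and it is also exact for alternating resolvents. For constant weights, $r_n=n^{-a}$ and $1/4<a\le1/2$, the iterates can fail to have a weak limit although the Brézis–Lions condition holds. We have not classified irregular sequences $\{r_n\}$, and we do not claim that the conditions on the inertia, the weights or the $\lambda_i$ are optimal.
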